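# Fair Risk Scales from Calibrated Scores: A Square-Root Law for the Cost of Sufficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicted probabilities often reach decision makers as a small number of risk levels. Such a scale satisfies sufficiency if each level carries the same outcome probabilities in every protected group. Binning a group-calibrated score generally destroys this property, and we determine how many levels are needed to keep it. For $n+1$ classes and $G$ groups, every group-calibrated score can be post-processed into an exactly sufficient scale with
$$O_n\big(\sqrt G\,\epsilon^{-n/2}+G\,\epsilon^{-(n-1)/2}\big)$$
levels that loses at most $\epsilon$ in every group and for every bounded loss at once. This bound is tight, even for the average Brier score. Thus, for $G\le1/\epsilon$, sufficiency multiplies the size of the scale by $\sqrt G$, while deterministic rules must pay a factor of $G$. We also give tight bounds for nondegenerate scores and for approximate sufficiency. In both cases the number of levels eventually stops growing with $G$.

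## 1 Introduction and Related Work

A predicted probability is often reported as a credit grade, a triage category or a risk decile. Different users then act on the same report with different costs in mind. A good scale has few levels and lets each of them do nearly as well as with the original score.

When the population contains protected groups, each level should also mean the same thing in all of them. This is the criterion of sufficiency (Barocas et al., 2023). It is fragile: a score that is calibrated within each group can lose that property as soon as two of its values are merged (Chouldechova, 2017). It also needs to be paired with a guarantee of accuracy in each group, since a calibrated but coarsened score can conceal discrimination (Corbett-Davies and Goel, 2018).

Work on restoring sufficiency has concentrated on binary labels and binary decisions. Canetti et al. (2019) allow deferrals, and Baumann et al. (2022) treat continuous scores. Benger and Ligett (2026) characterize all sufficient binary classifiers obtainable from finite scores, as an intersection of group-wise feasible regions. They observe that this intersection shrinks as groups are added and may be empty, and they propose relaxing the criterion. At the other extreme, sufficiency can always be obtained by giving each group a private scale, which multiplies the number of levels by $G$. This leaves a basic question: how coarse can an accurate and sufficient report be?

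Without fairness, this is a quantization problem. With $n+1$ classes, order $\epsilon^{-n/2}$ levels achieve error $\epsilon$ for squared error (Graf and Luschgy, 2000) and for mutual information (Kartowsky and Tal, 2017). Those results fix the objective in advance. Lemaire et al. (2020) obtain the corresponding order for convex test functions on the line, under regularity assumptions. Sufficiency adds a different requirement: $G$ quantizers, for $G$ unrelated distributions, must draw their centroids from one common set.

**Our contributions.** We determine the worst-case number of levels needed for regret $\epsilon$ in every group and for every bounded loss. Each entry below is tight up to a factor depending only on $n$, and in the third row also on the nondegeneracy parameter.

| Requirement | Number of levels | Theorem |
|---|---|---|
| No fairness constraint | $\epsilon^{-n/2}$ | 4.7, 5.1 |
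| Exact sufficiency | $\sqrt G\,\epsilon^{-n/2}+G\,\epsilon^{-(n-1)/2}$ | 4.7, 5.1 |
| Exact sufficiency, nondegenerate scores | $\sqrt{\min\{G,\epsilon^{-n}\}}\;\epsilon^{-n/2}$ | 6.1 |
| Sufficiency up to $\delta\ge\epsilon$ | $\sqrt{\min\{G,\delta^{-n}\}}\;\epsilon^{-n/2}$ | 6.2 |

For $G\le1/\epsilon$, exact sufficiency therefore costs $\frac12\log_2G+O_n(1)$ additional bits, half of what it takes to name the group. For binary labels the construction is explicit. For three or more classes, we know of no earlier proof even of the first row, in which one scale must serve all losses for an arbitrary score distribution.

Several ingredients have precedents. Lemma 4.1 is a weighted, functional version of the polarity argument that Arya et al. (2020) use to count caps of convex bodies. The dual functions in Lemma 4.5 are analogous to prices in Bayesian persuasion (Dworczak and Martini, 2019). Lemma 4.6 uses the calculus of differences of convex functions (Hartman, 1959). We prove all three lemmas in full.

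## 2 Preliminaries

Let $Y\in\{0,\dots,n\}$ be a label and $A\in[G]$ a group. A score $S$ takes finitely many values in $\Delta=\{x\in\mathbb R^n_{\ge0}:\sum_ix_i\le1\}$. No bound below depends on the number of these values. Write $\nu^a$ for the law of $S$ in group $a$, and $\pi^a$ for its mean. Throughout, $0<\epsilon\le1$, and $c,C$ are positive constants that depend only on $n$ and may change between occurrences.

**Definition 2.1 (Group-calibration).** The score is *group-calibrated* if $P(Y=y\mid S,A)=S_y$ for $y=1,\dots,n$. We always assume this.

**Definition 2.2 (Scales and sufficiency).** A *scale with $k$ levels* is a possibly randomized function $R=R(S,A)$ with $k$ possible values. Its posterior is $\bar S=\mathbb E[S\mid R,A]$. The scale is *sufficient* if $Y$ and $A$ are independent given $R$, or equivalently if $\bar S=v(R)$ for some function $v$. It is *$\delta$-sufficient* if, for some $v$,
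$$\mathbb E\big[\|\bar S-v(R)\|_1\mid A=a\big]\le\delta\quad\text{for every }a.$$

**Definition 2.3 (Regret).** For a loss $\ell:D\times\{0,\dots,n\}\to[0,1]$, consider how much the least expected loss in group $a$ increases when decisions use $R$ instead of $S$. The *regret* $\operatorname{Reg}^a(R)$ is the supremum of this increase over all decision sets $D$ and all such losses.

Under sufficiency, the same decision rule is optimal in all groups, so users of the scale do not need to know $A$.

Let $\mathcal F=\mathcal F_n$ be the set of convex functions on $\mathbb R^n$ that are $1$-Lipschitz for $\|\cdot\|_1$. A *tangent* is a supporting affine function. Put $\operatorname{Gap}^a(R)=\sup_{f\in\mathcal F}\mathbb E[f(S)-f(\bar S)\mid a]$. Then
$$\operatorname{Reg}^a\le\operatorname{Gap}^a\le4\operatorname{Reg}^a.\tag{1}$$
Indeed, the negated Bayes risk of a loss is a supremum of affine functions with slopes in $[-1,1]^n$, so it lies in $\mathcal F$. Conversely, let $t_d$ be a tangent of $f\in\mathcal F$ at $d\in\Delta$, and let $e_0=0,e_1,\dots,e_n$ be the vertices of $\Delta$. The loss $\ell(d,y)=(f(0)+1-t_d(e_y))/4$ takes values in $[0,1]$ and has Bayes risk $(f(0)+1-f)/4$.

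We build scales from pieces of the following kind.

**Definition 2.4 (Assignments).** An *assignment* of a finitely supported measure $\nu$ to a finite set $V\subset\mathbb R^n$ is an array $w(x,v)\ge0$ with $\sum_vw(x,v)\le\nu(x)$. It is *complete* if equality holds for all $x$. Its *mass* is $\sum_{x,v}w(x,v)$, and its *cost* is
$$\sup_{f\in\mathcal F}\sum_{x,v}w(x,v)\big(f(x)-f(v)\big).$$
It has *tolerance* $\kappa$ if $\|\sum_xw(x,v)(x-v)\|_1\le\kappa\sum_xw(x,v)$ for every $v$. It is *calibrated* if it has tolerance $0$.

Sums of calibrated assignments are calibrated, and cost is subadditive. Complete calibrated assignments $w^a$ of the measures $\nu^a$ to a common set $V$ define a sufficient scale, by $P(R=v\mid s,a)=w^a(s,v)/\nu^a(s)$. Its gap in group $a$ is the cost of $w^a$.

Besides linear programming duality, we use three classical theorems.

* **Strassen (1965).** If two finitely supported laws on $\mathbb R$ have equal means and satisfy $\mathbb E(t-R)_+\le\mathbb E(t-S)_+$ for all $t$, they have a coupling with $\mathbb E[S\mid R]=R$.
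* **John (1948).** Every convex body $P\subset\mathbb R^n$ satisfies $b+T\mathbb B\subset P\subset b+nT\mathbb B$ for some point $b$ and invertible matrix $T$, where $\mathbb B$ is the Euclidean unit ball.
* **Minimax (Kneser, 1952).** If $X$ is compact and convex, $W$ is convex, and $\Pi$ is affine in each variable and continuous on $X$, then $\inf_W\max_X\Pi=\max_X\inf_W\Pi$.

## 3 Sufficient Scales for Binary Labels

For $n=1$, the square root has a short explanation. Represent group $a$ by the convex function $U^a(t)=\mathbb E[(t-S)_+\mid a]$, whose kinks are its score values. We approximate all these functions from below, using mostly the same kinks.

Let $U=\sum_aU^a$ and $\eta=\epsilon/2$. Starting from $t_0=0$, let $t_i\le1$ be the largest point for which the chord of $U$ over $[t_{i-1},t_i]$ exceeds $U$ by at most $\eta$. Stop on reaching $1$. Whenever $t_i<1$, the maximal excess equals $\eta$.

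On an interval of length $l_i$, inside which the slope increases by $d_i$, a chord exceeds a convex function by at most $l_id_i/4$. Here $\sum l_i\le1$ and $\sum d_i\le G$. The number $N$ of interior knots therefore satisfies
$$2N\sqrt\eta\le\sum_i\sqrt{l_id_i}\le\sqrt G.$$

Let $\bar U^a$ interpolate $U^a$ linearly between the knots and equal $U^a$ outside $[0,1]$. The errors $\bar U^a-U^a$ are nonnegative and sum to at most $\eta$. By Jensen's inequality, $U^a(t)\ge\max\{0,t-\pi^a\}$. Hence
$$\hat U^a(t)=\max\{\bar U^a(t)-\eta,\ 0,\ t-\pi^a\}$$
is convex, lies between $U^a-\eta$ and $U^a$, and equals $U^a$ outside $(0,1)$. Its kinks are interior knots, with at most two exceptions: the point where it leaves $0$ and the point where it joins $t-\pi^a$.

The second derivative of $\hat U^a$ is a probability measure $\hat\nu^a$ with mean $\pi^a$. Strassen's theorem gives a complete calibrated assignment of $\nu^a$ with output law $\hat\nu^a$. For $f\in\mathcal F$,
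$$\int f\,d\nu^a-\int f\,d\hat\nu^a=\int(U^a-\hat U^a)\,df'\le2\eta=\epsilon.$$
We have proved the following.

**Theorem 3.1.** *Any $G$ finitely supported probability measures on $[0,1]$ have complete calibrated assignments of cost at most $\epsilon$ to a common set of at most $\sqrt{G/(2\epsilon)}+2G$ points.*

## 4 Sufficient Scales for Multiclass Labels

In higher dimension there is no single function $U^a$ to approximate. Moreover, pooling the groups and working at accuracy $\epsilon/G$ would cost a factor of $G^{n/2}$. We proceed in three steps. We first find a small set of shared levels. We then show that a constant fraction of each group can be calibrated on those levels, unless much of the group lies near a hypersurface. Finally, we handle hypersurfaces by induction on the dimension.

In this section, $\nu$ and $\nu^a$ are arbitrary finitely supported probability measures on $[0,1]^n$, and $\Omega=[-1,2]^n$.

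### 4.1 Geometry of the Shared Levels

A *box* centered at $x$ is a set $B=x+M[-1,1]^n$ with $M$ invertible. Write $2B$ for its dilation about $x$, and define
$$\Gamma_h(B)=\sum_{y\text{ a vertex of }2B}\big(h(y)-h(x)\big).$$
This is linear in $h$ and vanishes on affine functions. If $h$ is convex and $t$ is a tangent at $x$, it follows that
$$0\le h-t\le\Gamma_h(B)\quad\text{on }2B.\tag{2}$$

The next lemma says that a box on which $h$ is nearly affine cannot typically have both small probability and small volume.

**Lemma 4.1.** *Let $h\in\mathcal F$. Every $x\in[0,1]^n$ is the center of a box $B_x\subset\Omega$ with $\Gamma_h(B_x)\le2^n\epsilon$, such that for every $\nu$,*
$$\sum_{x\in\operatorname{supp}\nu}\frac{\nu(x)}{\nu(B_x)\operatorname{vol}(B_x)}\le C\epsilon^{-n}.$$

The proof is in Appendix A. We draw levels from a mixture of the pooled scores and the uniform distribution,
$$\lambda=\frac1{2G}\sum_a\nu^a+\frac12\operatorname{Unif}(\Omega).$$
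By the AM–GM inequality, every box $B\subset\Omega$ and every group $a$ satisfy
$$\lambda(B)\ge\sqrt{\nu^a(B)\operatorname{vol}(B)/(3^nG)}.\tag{3}$$
A typical box thus has $\lambda$-measure at least $c\,\epsilon^{n/2}/\sqrt G$. This is the source of the square-root law. A minimax argument removes the dependence of the boxes on $h$, and gives the following guarantee.

**Definition 4.2 (Comparability).** Probability measures $\mu,\hat\mu$ are *$\epsilon$-comparable* if
$$\int u\,d\hat\mu\le2\int u\,d\mu+\epsilon\quad\text{and}\quad\int u\,d\mu\le2\int u\,d\hat\mu+\epsilon$$
for every everywhere nonnegative function $u=g-f$ with $f,g\in\mathcal F$.

**Lemma 4.3.** *Given $\nu^1,\dots,\nu^G$, there is a set $V$ of at most $C\sqrt G\,\epsilon^{-n/2}$ points with the following property. For every $a$, some probability measure $\mu^a\le4\nu^a$ is $\epsilon$-comparable to a probability measure on $V$.*

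The proof is in Appendix B.

### 4.2 The Obstruction to Calibration

Comparability alone does not give exact calibration. For example, a group supported on a hyperplane can use only levels in that hyperplane. Up to a constant fraction of mass, curved and thickened versions of this example are the only obstruction.

**Definition 4.4 (Sheets).** A *$\tau$-sheet* is a set of the form
$$\{x:\ |\pm2x_i+\gamma(x_{-i})-f(x)|\le\tau\},$$
for a fixed sign and coordinate $i$, with $f\in\mathcal F_n$ and $\gamma\in2\mathcal F_{n-1}$.

**Lemma 4.5.** *Let a finitely supported $\mu$ be $\epsilon$-comparable to a measure $\hat\mu$ on a finite set $V$, and let $\tau=40\epsilon$.*

1. *There is an assignment of $\mu$ to $V$ with tolerance $\tau$, mass at least $1/20$ and cost at most $\tau$.*
2. *Either there is a calibrated assignment with the same bounds on mass and cost, or some $\tau$-sheet has $\mu$-measure at least $1/(4n)$.*

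A sheet needs only as many levels as a space of one dimension less.

**Lemma 4.6.** *Let $n\ge2$. Suppose that every finitely supported probability measure on $[0,1]^{n-1}$ has a complete calibrated assignment of cost at most $\epsilon$ to at most $k$ points. Then every such measure on the intersection of $[0,1]^n$ with a $\tau$-sheet has a complete calibrated assignment of cost at most $2\tau+60\epsilon$ to at most $k$ points.*

These lemmas are proved in Appendices C and D.

### 4.3 The Square-Root Law

**Theorem 4.7.** *Any $\nu^1,\dots,\nu^G$ have complete calibrated assignments of cost at most $\epsilon$ to a common set of at most $C\,\Phi(\epsilon)$ points, where*
$$\Phi(\epsilon)=\sqrt G\,\epsilon^{-n/2}+G\,\epsilon^{-(n-1)/2}.$$
*In particular, every group-calibrated score admits a sufficient scale with at most $C\,\Phi(\epsilon)$ levels and regret at most $\epsilon$ in every group.*

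*Proof.* We use induction on $n$. The case $n=1$ is Theorem 3.1, so let $n\ge2$.

*One round.* Take $V$ from Lemma 4.3 and apply Lemma 4.5(2) to each $\mu^a$. If the lemma yields a sheet, condition $\mu^a$ on that sheet. Lemma 4.6 and the induction hypothesis for one group then assign this part to $C\epsilon^{-(n-1)/2}$ additional points.

In either case we obtain a calibrated assignment of $\mu^a$ with mass at least $1/(20n)$ and cost at most $140\epsilon$. Since $\mu^a\le4\nu^a$, scaling it down gives a calibrated assignment of $\nu^a$ with mass exactly $1-\rho:=1/(80n)$ and cost at most $140\epsilon$. Together, the groups use at most $C\Phi(\epsilon)$ points.

*Iteration.* After $j$ rounds, the unassigned part of each group has mass $\rho^j$. Normalize these parts and run the next round at accuracy $\epsilon_j=\epsilon\rho^{-j/2}$, as long as $\epsilon_j\le1$. When the process stops, each remainder has mass less than $\epsilon^2$. Assign it to its own mean.

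The total cost in each group is at most
$$\sum_j140\rho^j\epsilon_j+n\epsilon^2\le C\epsilon.$$
The number of points is at most
$$G+C\Phi(\epsilon)\sum_j\rho^{j(n-1)/4}\le C\Phi(\epsilon).$$
Replacing $\epsilon$ by a suitable constant multiple proves the first claim. The second follows from (1). ∎

Without a fairness constraint, we may apply the case $G=1$ in each group and reuse the names of the levels, so $C\epsilon^{-n/2}$ levels suffice. That case also applies to any finite statistical experiment with $n+1$ hypotheses. One randomized compression to $k$ outputs increases every Bayes risk, for losses in $[0,1]$, by at most $Ck^{-2/n}$. To see this, take the uniform prior and absorb any other prior into the loss, at the price of a factor $n+1$.

## 5 Optimality of the Square-Root Law

We now show that the bound cannot be improved even for a single loss, averaged over equally likely groups. Normalize the Brier loss to lie in $[0,1]$. Its regret is then at least $\frac12\mathbb E\|S-\bar S\|_2^2$. Identify each level of a sufficient scale with its posterior, and put $\xi=1/(nq)$ for an integer $q\ge1$.

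**Parallel hyperplanes.** Let group $a$ be uniform on $\xi\{0,\dots,q-1\}^{n-1}\times\{a/(nG)\}$. No two groups can share a level, so $k\ge G$.

A level is at sup-distance less than $\xi/2$ from at most one score of its group. Hence, if $k\le Gq^{n-1}/2$, then $\mathbb E\|S-\bar S\|_2^2\ge\xi^2/8$. Taking $q$ of order $\epsilon^{-1/2}$, or using $k\ge G$ when $\epsilon$ is not small, shows that regret $\epsilon$ requires
$$k\ge c\,G\,\epsilon^{-(n-1)/2}.\tag{4}$$

**Shifted lattices.** Let $t$ be a positive integer with $t^n\le G$. Index $t^n$ of the groups by $a\in\{0,\dots,t-1\}^n$, and let any further groups be copies of these. Group $a$ is uniform on
$$\xi\big(a/t+\{0,\dots,q-1\}^n\big)\subset\Lambda^a:=\xi(a/t+\mathbb Z^n).$$
Say that a level *belongs* to $a$ if its sup-distance from $\Lambda^a$ is less than $\xi/(2t)$. Each level belongs to at most one of the $t^n$ groups. Let $k^a$ levels belong to $a$.

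Suppose that a real variable $X$ has mean $m\in[\alpha,\alpha+\xi]$ and avoids $(\alpha,\alpha+\xi)$. Since $(X-\alpha)(X-\alpha-\xi)\ge0$, its variance is at least $(m-\alpha)(\alpha+\xi-m)$. Applying this to one coordinate shows that, in group $a$, a level not belonging to $a$ has conditional squared error at least $\xi^2/(4t)$.

At a level belonging to $a$, every score but one has squared error at least $\xi^2/4$. Therefore
$$\mathbb E\big[\|S-\bar S\|_2^2\mid a\big]\ge\frac{\xi^2}{4t}\Big(1-\frac{k^a}{q^n}\Big).$$
If $k\le(qt)^n/2$, the average Brier regret of the $t^n$ groups is consequently at least
$$\frac1{16n^2q^2t}.\tag{5}$$

Take $t=\lfloor G^{1/n}\rfloor$, so that these groups form at least a $2^{-n}$ fraction of the population. Put $c_1=2^{-n}/(16n^2)$. If $t\epsilon<c_1$, choose the largest $q$ with $c_1/(q^2t)>\epsilon$. Regret $\epsilon$ then requires
$$k>(qt)^n/2\ge c\,(t/\epsilon)^{n/2}\ge c\sqrt G\,\epsilon^{-n/2}.$$
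If $t\epsilon\ge c_1$, then $G\epsilon\ge c_1$, and the same bound follows from (4).

**Deterministic rules.** Let group $a$ be uniform on $z^a+\xi\{0,\dots,q-1\}^n$, where the points $z^a\in[0,\xi]^n$ are distinct modulo $\mathbb Q^n$. Under a deterministic rule, all posteriors of group $a$ lie in $z^a+\mathbb Q^n$, so no level is shared. The argument for (4) applies with $q^n$ in place of $q^{n-1}$.

These constructions prove the following.

**Theorem 5.1.** *For all $n$, $G$ and $\epsilon$, there is a group-calibrated score on $G$ equally likely groups for which every sufficient scale with average Brier regret at most $\epsilon$ has at least $c\,\Phi(\epsilon)$ levels. For deterministic scales, the same statement holds with $c\,G\epsilon^{-n/2}$ levels.*

## 6 Many Groups and Deviation from Sufficiency

The term linear in $G$ arose from groups whose scores do not vary in some direction. When every group varies in every direction, this term disappears. A number of levels that does not depend on $G$ then gives exact sufficiency for arbitrarily many groups.

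**Theorem 6.1.** *Fix $0<\sigma\le1/(4n)$, and consider scores with $\operatorname{Cov}(S\mid a)\succeq\sigma^2I$ for every $a$. The worst-case number of levels needed for sufficiency with regret at most $\epsilon$ in every group is*
$$\Theta_{n,\sigma}\Big(\sqrt{\min\{G,\epsilon^{-n}\}}\;\epsilon^{-n/2}\Big).$$

Alternatively, one can relax sufficiency, in the spirit of the proposal of Benger and Ligett (2026).

**Theorem 6.2.** *Let $\epsilon\le\delta\le1$. Over all group-calibrated scores, the worst-case number of levels needed for $\delta$-sufficiency with regret at most $\epsilon$ in every group is*
$$\Theta_n\Big(\sqrt{\min\{G,\delta^{-n}\}}\;\epsilon^{-n/2}\Big).$$

Both proofs are in Appendix E. A tolerance of $\epsilon$ already removes the linear term. The square-root factor is more persistent: a tolerance $\delta$ reduces its order only when there are more than about $\delta^{-n}$ groups.

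## 7 Conclusion

An exactly sufficient scale can preserve almost all the decision value of a calibrated score, in every group and for every bounded loss. Its optimal size follows a square-root law in the number of groups, together with a linear term caused by degenerate groups. Randomization is necessary for the square root.

Our rules use group membership and known score distributions, and the groups are disjoint. Sufficiency holds for the reported levels and need not survive a user's further merging of them. For $n\ge2$, we have not optimized the constants or bounded the running time of the construction. Unbounded losses and the range $0<\delta<\epsilon$ remain open.

## A Proof of Lemma 4.1

For $x\in[0,1]^n$, consider the approximate subgradients
$$P_x=\{p:\ h(y)\ge h(x)+p\cdot(y-x)-\epsilon\ \text{ for all }y\in\Omega\}.$$
This set is closed and convex. Testing $y=x\pm e_i$ shows that $P_x\subset[-2,2]^n$. If $p_0\in\partial h(x)$, then $p_0\pm\frac\epsilon2e_i\in P_x$ for all $i$. Thus $P_x$ is a convex body.

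Take $b,T$ from John's theorem and put $\beta=1/(4n^{3/2})$. Define
$$\|z\|_x=\|T^\top z\|_2,\qquad P'_x=b+\tfrac12T\mathbb B,\qquad B_x=x+\{z:\|T^\top z\|_\infty\le\beta\epsilon\}.$$
The determinant of $T$ cancels in the product of volumes:
$$\operatorname{vol}(P'_x)\operatorname{vol}(B_x)=\operatorname{vol}(\mathbb B)\beta^n\epsilon^n.\tag{6}$$

**The function is nearly affine on $2B_x$.** Let $x+z\in2B_x$. For all $p,p'\in P_x$,
$$|(p-p')\cdot z|\le2n\|z\|_x\le\epsilon.\tag{7}$$
Taking $p-p'=\epsilon e_i$ gives $\|z\|_\infty\le1$, so $2B_x\subset\Omega$.

Choose $p_1\in\partial h(x+z)$ and set
$$u=h(x+z)-h(x)-p_0\cdot z,\qquad d=(p_1-p_0)\cdot z.$$
By convexity, $d\ge u\ge0$. The tangent at $x+z$ gives $h(y)\ge h(x)+p_1\cdot(y-x)-(d-u)$ for all $y$. Hence $p_0+\theta(p_1-p_0)\in P_x$ for $\theta=\min\{1,\epsilon/(d-u)\}$, where $\theta=1$ if $d=u$.

If $u>\epsilon$, then $\theta d>\epsilon$, contradicting (7). So $u\le\epsilon$, and summing over the vertices gives $\Gamma_h(B_x)\le2^n\epsilon$.

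**Counting.** Fix $p$ such that $X_p=\{x\in\operatorname{supp}\nu:p\in P'_x\}$ is nonempty. Let $x,y\in X_p$ and $p'\in P_x$. Adding the defining inequalities for $p'\in P_x$ and $p\in P_y$ gives
$$(p'-p)\cdot(y-x)\le2\epsilon.$$
Since $P_x\supset p+\frac12T\mathbb B$, we obtain $\|y-x\|_x\le4\epsilon$.

By the triangle inequality, $X_p$ has diameter at most $8\epsilon$ in the norm $\max_{x\in X_p}\|\cdot\|_x$. The volume bound for covering a norm ball splits $X_p$ into at most $N=(1+32/\beta)^n$ parts of diameter at most $\beta\epsilon$ in this norm. The part containing $x$ lies inside $B_x$. Therefore
$$\sum_{x\in X_p}\frac{\nu(x)}{\nu(B_x)}\le N.$$
Integrating over $p\in[-2,2]^n$ gives $\sum_x\nu(x)\operatorname{vol}(P'_x)/\nu(B_x)\le4^nN$. The lemma follows from (6). ∎

## B Proof of Lemma 4.3

**Boxes that serve all functions.** Fix $a$ and $h\in\mathcal F$. By Lemma 4.1 and Markov's inequality, at least half of the $\nu^a$-mass satisfies $\nu^a(B_x)\operatorname{vol}(B_x)\ge c\epsilon^n$. By (3), these boxes satisfy
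$$\lambda(B_x)\ge\alpha:=c\,\epsilon^{n/2}/\sqrt G.$$
Call any box with $\lambda(B)\ge\alpha$ *heavy*.

Let $\mathcal M^a$ be the convex set of finitely supported distributions on heavy boxes whose center has law at most $2\nu^a$. Conditioning $\nu^a$ on the points just found shows that, for each $h$, some member of $\mathcal M^a$ has $\mathbb E\,\Gamma_h(B)\le2^n\epsilon$.

The set $\{h\in\mathcal F:h(0)=0\}$ is convex and compact under pointwise convergence, and $\Gamma_h$ ignores constants. By minimax, a single $m^a\in\mathcal M^a$ satisfies
$$\mathbb E_{m^a}\Gamma_h(B)\le2^{n+1}\epsilon\quad\text{for all }h\in\mathcal F.$$

**Sampling.** Let $V$ consist of $\lceil2/\alpha\rceil$ independent draws from $\lambda$. Each heavy box is missed with probability at most $e^{-2}<1/4$. Call group $a$ *served* if the boxes that meet $V$ have $m^a$-measure at least $1/2$. By Markov's inequality, each group is served with probability at least $1/2$. Fix a draw that serves at least half of the groups.

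For a served group, condition $m^a$ on the box meeting $V$. Let $\mu^a$ be the law of its center $x$, and let $\hat\mu^a$ be the law of a chosen point $v\in B\cap V$. Then $\mu^a\le4\nu^a$. Since $\Gamma_h\ge0$, the conditioned law has $\mathbb E\,\Gamma_h(B)\le2^{n+2}\epsilon$ for all $h\in\mathcal F$.

**Comparability.** Let $u=g-f\ge0$ with $f,g\in\mathcal F$. Subtracting tangents at $x$ and using (2), we have on $2B$
$$u(y)=u(x)+b\cdot(y-x)+r_g(y)-r_f(y),$$
for some vector $b$, with $0\le r_g\le\Gamma_g(B)$ and $0\le r_f\le\Gamma_f(B)$.

Nonnegativity of $u$ at $x\pm2(v-x)$ gives $2|b\cdot(v-x)|\le u(x)+\Gamma_g(B)$. Hence
$$|u(v)-u(x)|\le\tfrac12u(x)+\tfrac32\big(\Gamma_f(B)+\Gamma_g(B)\big).$$
Taking expectations shows that $\mu^a$ and $\hat\mu^a$ are $(6\cdot2^{n+2}\epsilon)$-comparable.

Repeat the whole construction on the unserved groups. Their number at least halves each time, so the total number of points is at most
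$$\sum_{j\ge0}C\sqrt{2^{-j}G}\,\epsilon^{-n/2}\le C\sqrt G\,\epsilon^{-n/2}.$$
Rescaling $\epsilon$ completes the proof. ∎

## C Proof of Lemma 4.5

Fix $\kappa\in\{0,\tau\}$. On the polytope of assignments of $\mu$ to $V$ with tolerance $\kappa$, define
$$\Pi(w,f)=\sum_{x,v}w(x,v)\big(\tau+f(v)-f(x)\big).$$
If some $w$ has $\Pi(w,f)\ge\tau/20$ for all $f\in\mathcal F$, then its cost is at most $\tau$, and taking $f=0$ shows that its mass is at least $1/20$.

Suppose there is no such $w$. By minimax, some $f\in\mathcal F$ has $\max_w\Pi(w,f)<\tau/20$. We derive a contradiction when $\kappa=\tau$, and a sheet when $\kappa=0$.

**Duality.** The tolerance constraints can be written as
$$\sum_xw(x,v)\big(\kappa+\omega\cdot(x-v)\big)\ge0\qquad(v\in V,\ \omega\in\{\pm1\}^n).$$
Let $y_{v,\omega}\ge0$ be optimal multipliers and put $b_v=\sum_\omega y_{v,\omega}\,\omega$. Since $\|b_v\|_\infty\le\sum_\omega y_{v,\omega}$, strong duality shows that the affine functions
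$$L_v(x)=f(v)+\tau+\kappa\|b_v\|_\infty+b_v\cdot(x-v)$$
satisfy $\int\max_v(L_v-f)_+\,d\mu<\tau/20$.

**Truncating the slopes.** Call $v$ *steep* if $\|b_v\|_\infty>2$. If $v$ is not steep, put $L'_v=L_v$, so that $L'_v(v)\ge f(v)+\tau$.

If $v$ is steep, let $t_v$ be a tangent of $f$ at $v$. Choose $\theta\in(0,1)$ so that the slope of $L'_v=\theta L_v+(1-\theta)t_v$ has sup-norm exactly $2$. The slope of $t_v$ has sup-norm at most $1$, so $\theta\|b_v\|_\infty\ge1$. Thus $L'_v(v)\ge f(v)+\kappa$.

In both cases $(L'_v-f)_+\le(L_v-f)_+$. Hence $g=\max\{f,\max_vL'_v\}$ lies in $2\mathcal F$ and satisfies $\int(g-f)\,d\mu<\tau/20$. Comparability, applied to $(g-f)/2$, gives
$$\int(g-f)\,d\hat\mu\le\frac\tau{10}+2\epsilon=\frac{3\tau}{20}.\tag{8}$$
If $\kappa=\tau$, then $g-f\ge\tau$ on all of $V$, contradicting (8). This proves part 1.

**Finding the sheet.** Let $\kappa=0$. By (8), the points that are not steep have $\hat\mu$-measure at most $3/20$. In particular, steep points exist. Put $s=\max_{v\text{ steep}}L'_v$ and
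$$u=\min\{\tau,(f-s)_+\}=\max\{f,s\}-\max\{f-\tau,s\}.$$
This is a nonnegative difference of members of $2\mathcal F$, and it vanishes at the steep points. Thus $\int u\,d\hat\mu\le3\tau/20$, and comparability gives $\int u\,d\mu\le7\tau/20$.

We also have $\int(s-f)_+\,d\mu<\tau/20$. By Markov's inequality,
$$\mu\{|s-f|>\tau\}\le\tfrac7{20}+\tfrac1{20}<\tfrac12.$$

Divide the steep points into $2n$ classes, according to a coordinate $i$ and a sign for which the $i$th slope of $L'_v$ is $\pm2$. The maximum of $L'_v$ over a nonempty class has the form $\pm2x_i+\gamma(x_{-i})$ with $\gamma\in2\mathcal F_{n-1}$. So $\{|s-f|\le\tau\}$ is covered by at most $2n$ sheets, and one of them has measure at least $1/(4n)$. ∎

## D Proof of Lemma 4.6

After permuting and reflecting the coordinates of the cube, let $X=(X',X_n)$ have the given law, with
$$|2X_n+\gamma(X')-f(X)|\le\tau.$$

**The sheet is close to a graph.** The function $\phi(x',t)=2t-f(x',t)$ is concave and increases in $t$ with slope at least $1$. Let $\Psi(x',y)$ be the unique $t$ with $\phi(x',t)=y$. Then $\Psi$ is $1$-Lipschitz. Its epigraph $\{\phi(x',t)\ge y\}$ is convex, so $\Psi\in\mathcal F_n$. With $\psi(x')=\Psi(x',-\gamma(x'))$, we have $|X_n-\psi(X')|\le\tau$.

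**Convex functions on the graph.** Let $F\in\mathcal F_n$ and $\tilde F(x')=F(x',\psi(x'))$. The function $F(x',t)+t$ is convex and nondecreasing in $t$. Hence
$$H(x',y)=F(x',\Psi(x',y))+\Psi(x',y)$$
is convex, and it lies in $3\mathcal F_n$.

For any $J\in3\mathcal F_n$, the function $J(x',-t)+3t$ is likewise convex and nondecreasing in $t$. Hence
$$J^\sharp(x')=J(x',-\gamma(x'))+3\gamma(x')$$
lies in $15\mathcal F_{n-1}$. Therefore $\tilde F=H^\sharp-\Psi^\sharp$ is a difference of two members of $15\mathcal F_{n-1}$.

**Lifting an assignment.** Generate $R'$ from $X'$ by the assumed assignment, so that $\mathbb E[X'\mid R']=R'$. Conditional Jensen gaps of convex functions are nonnegative, so the decomposition above gives
$$\mathbb E\big|\mathbb E[\tilde F(X')\mid R']-\tilde F(R')\big|\le30\epsilon.\tag{9}$$

Put $R=\mathbb E[X\mid R']=(R',R_n)$. This is calibrated and takes at most $k$ values. Applying (9) to $F(x)=x_n$ gives $\mathbb E|R_n-\psi(R')|\le\tau+30\epsilon$. For every $F\in\mathcal F_n$, we conclude that
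$$\mathbb EF(X)\le\mathbb E\tilde F(X')+\tau\le\mathbb E\tilde F(R')+\tau+30\epsilon\le\mathbb EF(R)+2\tau+60\epsilon.\qquad∎$$

## E Proofs of Theorems 6.1 and 6.2

### E.1 Scales with Small Tolerances

Call a scale *$\epsilon$-accurate* if each level $r$ has a value $v_r$ and a tolerance $\kappa_r>0$, common to all groups, such that for every $a$,
$$\|\bar S-v_R\|_1\le\kappa_R\ \text{almost surely},\qquad\mathbb E[\kappa_R\mid a]\le\epsilon,\qquad\operatorname{Gap}^a(R)\le\epsilon.$$

**Lemma E.1.** *Every group-calibrated score has an $\epsilon$-accurate scale with at most $C\min\{\sqrt G\,\epsilon^{-n/2},\epsilon^{-n}\}$ levels.*

*Proof.* Binning into cubes of side $\epsilon/n$ gives the second bound.

For the first, run the iteration in the proof of Theorem 4.7 with part 1 of Lemma 4.5 in place of part 2. No sheets arise, so this works for all $n\ge1$. Keep the levels of different rounds distinct, and give those of round $j$ tolerance $40\epsilon_j$. Send all final remainders to one level with value $0$ and tolerance $1$.

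There are at most $1+\sum_jC\sqrt G\,\epsilon_j^{-n/2}\le C\sqrt G\,\epsilon^{-n/2}$ levels. The total cost and $\mathbb E[\kappa_R\mid a]$ are both at most $C\epsilon$, and the gap is at most their sum. Rescale $\epsilon$. ∎

### E.2 Proof of Theorem 6.1

**Upper bound.** We make an $\epsilon$-accurate scale with $k$ levels exactly sufficient. Put $\varrho=\sigma^2/2$. Let $Z$ be the vertex set of a cubical grid on $[0,1]^n$ whose cells have $\ell_1$-diameter at most $\varrho/2$, with $|Z|=O_{n,\sigma}(1)$.

Fix a group $a$ with covariance $\Sigma$. For $\|z\|_1\le\varrho$, the formula
$$\nu_z(x)=\big(1+z^\top\Sigma^{-1}(x-\pi^a)\big)\nu^a(x)$$
defines a probability measure with mean $\pi^a+z$. It is affine in $z$. Choose $\zeta\in Z$ with $\|\zeta-\pi^a\|_1\le\varrho/2$.

Suppose level $r$ has probability $w_r>0$ and posterior $v_r+d_r$ in this group. Put
$$\theta_r=2\kappa_r/\varrho,\qquad z_r=\zeta-\pi^a-d_r/\theta_r,$$
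so that $\|z_r\|_1\le\varrho$. Add the measure $w_r\theta_r\nu_{z_r}$ to the mass sent to $r$. Its mean becomes
$$\frac{v_r+\theta_r\zeta}{1+\theta_r},$$
which depends on the group only through $\zeta$.

The added measures sum to $\vartheta\nu_{\bar z}$, where $\vartheta=\sum_rw_r\theta_r\le2\epsilon/\varrho$ and $\|\bar z\|_1\le\varrho$. Add also $2\vartheta\nu_{-\bar z/2}$, so that the total measure is exactly $(1+3\vartheta)\nu^a$.

It remains to assign this last piece. Its mean $\pi^a-\bar z/2$ lies in $\Delta$. It is a convex combination of the vertices $\zeta'$ of its grid cell, each within $\varrho$ of $\pi^a$. So $\nu_{-\bar z/2}$ is the same combination of the measures $\nu_{\zeta'-\pi^a}$. Send each of these to the level $\zeta'$.

Dividing by $1+3\vartheta$ gives a complete calibrated assignment of $\nu^a$. All groups together use at most $(k+1)|Z|$ levels. The simplex has $\ell_1$-diameter $2$, so each old posterior moves by at most $2\theta_r$, and the added mass costs at most $6\vartheta$. The cost is thus at most $\epsilon+8\vartheta=O_\sigma(\epsilon)$. Apply Lemma E.1 and rescale $\epsilon$.

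**Lower bound.** For $q\ge2$, the shifted lattices of Section 5 have covariance
$$\frac{\xi^2(q^2-1)}{12}I\succeq\frac1{16n^2}I.$$
Take $t=\min\{\lfloor G^{1/n}\rfloor,\lfloor1/(80n^2\epsilon)\rfloor\}$. If $t=0$, the claimed bound is a constant and there is nothing to prove. Otherwise, the largest $q$ for which (5) exceeds $\epsilon$ is at least $2$. It gives $k>(qt)^n/2\ge c(t/\epsilon)^{n/2}$, as required. ∎

### E.3 Proof of Theorem 6.2

**Upper bound.** An $\epsilon$-accurate scale is $\delta$-sufficient, so Lemma E.1 gives $C\sqrt G\,\epsilon^{-n/2}$ levels.

For the other bound, partition $\Delta$ using $C\delta^{-n}$ cubes of side $\delta/n$. For each cube and each group, rescale the conditional law to the unit cube and apply Theorem 4.7 with one group and accuracy $\epsilon/\delta$. This uses $C(\delta/\epsilon)^{n/2}$ points and has cost at most $\epsilon$ in the original coordinates.

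Report the cube and the index of the point, and let $v(R)$ be a corner of the cube. The resulting scale is $\delta$-sufficient and has at most $C(\delta\epsilon)^{-n/2}$ levels.

**Lower bound.** Put
$$t=\min\big\{\lfloor G^{1/n}\rfloor,\ \max\{1,\lfloor1/(16n\delta)\rfloor\}\big\},\qquad l=\frac1{2nt}.$$
For $a\in\{0,\dots,t-1\}^n$, let group $a$ be uniform on
$$2la+(l/q)\{0,\dots,q-1\}^n\subset Q^a:=2la+[0,l]^n.$$
Any further groups are copies.

A level $r$ *belongs* to $a$ if $v(r)$ is at $\ell_1$-distance less than $l/2$ from $Q^a$. If $t=1$, all levels belong to the single indexed group. Each level belongs to at most one indexed group. Since $\bar S\in Q^a$ in group $a$, Markov's inequality shows that this group uses its own levels with probability at least $3/4$. In particular, $k\ge t^n$.

If $k\le(qt)^n/2$, some group $a$ owns at most $q^n/2$ levels. In that group, $\|S-\bar S\|_\infty\ge l/(2q)$ with probability at least $1/4$.

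The function $\|x-2la\|_2^2/(2l)$ on $Q^a$ extends to a member of $\mathcal F$, namely the supremum of its tangents at points of $Q^a$. By (1),
$$\operatorname{Reg}^a\ge\frac14\cdot\frac1{2l}\cdot\frac14\cdot\frac{l^2}{4q^2}=\frac1{256\,ntq^2}.$$
If $t\epsilon<1/(256n)$, choose the largest $q$ for which this exceeds $\epsilon$. It gives $k\ge c(t/\epsilon)^{n/2}$. Otherwise, the same bound follows from $k\ge t^n$. Since $t^n\ge c\min\{G,\delta^{-n}\}$, the theorem follows. ∎
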